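\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}

\title{Bounding the Assortativity of Random Graph Models\\ with Fixed Degree Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The assortativity of a network is usually interpreted by comparison with a configuration model. Fosdick, Larremore, Nishimura and Ugander distinguished eight such models and showed, on network data, that the choice among them can change the sign of the null expectation. We determine how far this effect can go. For each of the eight models we find the exact set of limits of the expected assortativity as the number $n$ of non-isolated vertices grows, both for degree and for arbitrary scalar traits. No growth condition is placed on the degrees. For every non-regular graphical sequence with $M$ edges, a uniformly random simple graph has expected degree assortativity at most $-1/(2M-1)$. This exact form of structural disassortativity follows from a lower bound on the expected number of edges between high- and low-degree vertices. In the four models without multiedges, the probability that degree assortativity exceeds a fixed $\varepsilon>0$ tends to zero, uniformly over non-regular sequences. Vertex-labeled multigraphs with self-loops obey a bound in the opposite direction: every non-constant trait has expected assortativity at least $-1/n-O(1/n^2)$, which is sharp for general traits up to the error term. Explicit examples attain every limit that our bounds allow. Only one model, vertex-labeled multigraphs without self-loops, admits limiting expected degree assortativities of both signs.
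\end{abstract}

\section{Introduction}

Assortativity measures whether the two ends of an edge tend to resemble each other, either in degree or in some other trait. Part of any measured value is forced by the degree sequence. The measurement is therefore compared with its distribution under a configuration model, a uniform distribution over graphs with the same degrees.

Fosdick, Larremore, Nishimura and Ugander \cite{FLNU} showed that this comparison depends on which of eight graph spaces is used. Their collaboration network looks strongly assortative against stub-labeled null models and slightly disassortative against vertex-labeled loopy multigraphs. Such findings come from sampling, one degree sequence at a time. They leave open how large the disagreement can be, and whether its direction is determined by the dataset or by the graph space.

In this paper we answer both questions for the null expectation. The disagreement can span the whole scale: along one family of degree sequences, the expected degree assortativity tends to $-1$, $0$ or $+1$ depending on the space. Its direction, however, is heavily constrained. In seven of the eight spaces at least one limiting sign is impossible, whatever the degrees.

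\subsection{Basic definitions}

Throughout, $k=\{k_u\}_{u\in V}$ is a sequence of $n$ positive degrees with $M$ edges, $L=2M$ stubs and maximum $\Delta$. A \emph{simple graph} has no self-loops or multiedges. A \emph{loopy graph} may have one self-loop per vertex but no multiedges. A \emph{multigraph} may have multiedges but no self-loops, and a \emph{loopy multigraph} may have both. Let $w_{uv}$ be the multiplicity of the edge $uv$. The adjacency matrix has entries $A_{uv}=w_{uv}$ for $u\ne v$ and $A_{uu}=2w_{uu}$. For $S,U\subseteq V$ we write $\vol(S)=\sum_{u\in S}k_u$ and $e(S,U)=\sum_{u\in S,\,v\in U}A_{uv}$.

\begin{definition}[Configuration models]
Fix one of the four types of graph, and assume that $k$ has a realization of that type. The \underline{vertex-labeled model} is uniform on the adjacency matrices of these realizations. The \underline{stub-labeled model} is uniform on the matchings of stubs that produce them, and so gives each matrix weight proportional to $1/\big(\prod_{u<v}w_{uv}!\prod_u2^{w_{uu}}w_{uu}!\big)$.
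\end{definition}

The two labelings agree on simple graphs. On loopy graphs they agree once the set of vertices with self-loops is given.

\begin{definition}[Assortativity]
A \underline{trait} is a non-constant vector $f\in\mathbb R^V$, shifted so that $\sum_uk_uf_u=0$. Put $W=\sum_uk_uf_u^2$. The \underline{assortativity} of $f$ \cite{Newman} is
\begin{equation}\label{eq:r}
r_f=\frac{f^{T}Af}{W}=1-\frac1W\sum_{u<v}A_{uv}(f_u-f_v)^2\in[-1,1].
\end{equation}
For non-regular $k$, the \underline{degree assortativity} $r$ is the case $f_u=k_u-\mu$, where $\mu=\sum_uk_u^2/L$.
\end{definition}

Traits are always fixed before the graph is drawn. The stub-labeled loopy multigraph model is unrestricted stub matching, in which any two stubs are paired with probability $1/(L-1)$. In that model every trait satisfies
\begin{equation}\label{eq:base}
\E\, r_f=-\frac1{2M-1}.
\end{equation}

\subsection{A brief history of structural correlations}

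\emph{Correlations in network physics, 2000s.} Maslov, Sneppen and Zaliznyak \cite{MSZ} observed numerically that forbidding multiedges creates negative degree correlations. Park and Newman \cite{PN} explained this in an ensemble that fixes degrees only in expectation. The effect, known as structural disassortativity, was later tied to a degree cutoff \cite{BPV} and to entropy maximization \cite{JTMM}. Garlaschelli and Loffredo \cite{GL} studied related ensembles with integer edge weights. These works identify the mechanisms behind our results, but they rely on simulation, approximation or relaxed degree constraints.

\emph{Rigorous asymptotics, 2010s--2020s.} Litvak and van der Hofstad \cite{LH} showed that sufficiently heavy tails make every limit point of $r$ nonnegative. Stegehuis \cite{Steg} proved that average neighbor degree decays in the erased configuration model with power-law degrees. For uniform simple graphs, Barvinok and Hartigan \cite{BH} described edge counts for dense tame sequences. Gao and Ohapkin \cite{GO} proved that $\E A_{uv}=(1+o(1))k_uk_v/(L+k_uk_v)$ when the $\Delta$ largest degrees sum to $o(L)$. For uniform contingency tables, Barvinok \cite{Barv} and Dittmer, Lyu and Pak \cite{DLP} showed that mass can condense where heavy rows meet heavy columns; our hub examples are sparse relatives of theirs. Each of these results concerns a restricted class of degrees. We know of no earlier result that determines the sign of the null expectation for all degree sequences, apart from Eq.~\eqref{eq:base}.

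\emph{Sampling for arbitrary degrees, 2026.} Polynomial mixing of edge swaps for all degree sequences has recently been established for bipartite graphs \cite{FQW} and for simple graphs \cite{OAI}. Those null distributions can therefore be sampled efficiently, but a mixing bound does not say where they are centered. We share one tool with this literature, the two-vertex trade of \cite{Verhelst,Strona}.

\subsection{Comparing graph spaces}

Our results answer three questions about a configuration model.

\medskip
\textbf{Question 1: Does forbidding multiedges always rule out assortativity by degree?} For simple graphs it does so exactly, in expectation: $\E\,r\le-1/(2M-1)$ for every non-regular graphical sequence (Theorem~\ref{thm:cut}). The same bound holds for stub-labeled multigraphs. For simple and loopy graphs we also control the upper tail: for fixed $\varepsilon>0$, $\Pr(r>\varepsilon)\to0$ as $n\to\infty$, uniformly over non-regular sequences (Theorem~\ref{thm:tail}).

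\textbf{Question 2: Can a graph space constrain every trait at once?} Besides stub matching, two of the spaces do. Every trait has $\E\,r_f\le0$ for stub-labeled multigraphs (Theorem~\ref{thm:stub}), which follows quickly from known results on Lorentzian polynomials. Every trait has $\E\,r_f\ge-1/n-O(1/n^2)$ for vertex-labeled loopy multigraphs (Theorem~\ref{thm:vertex}).

\textbf{Question 3: Are there further constraints on the limiting expectation?} There are none. Call the \emph{range} of a model the set of all limits of the expected assortativity along families of instances with $n\to\infty$. Table~\ref{tab} gives the ranges exactly (Theorem~\ref{thm:range}).

\begin{table}[ht]
\centering
\begin{tabular}{ll|cc}
\hline
graph space & labeling & degree & arbitrary trait\\
\hline
simple graphs & either & $[-1,0]$ & $[-1,1]$\\
loopy graphs & either & $[-1,0]$ & $[-1,1]$\\
multigraphs & stub & $[-1,0]$ & $[-1,0]$\\
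multigraphs & vertex & $[-1,1]$ & $[-1,1]$\\
loopy multigraphs & stub & $\{0\}$ & $\{0\}$\\
loopy multigraphs & vertex & $[0,1]$ & $[0,1]$\\
\hline
\end{tabular}
\caption{\textbf{Ranges of the eight models.} Each entry is the set of possible limits of the expected assortativity as $n\to\infty$.}
\label{tab}
\end{table}

\textbf{Organization.} Section~\ref{sec:swap} derives the exact bound for simple graphs from an identity for double edge swaps. Section~\ref{sec:tail} uses the same identity to control the upper tail. Section~\ref{sec:multi} treats arbitrary traits and can be read independently. Section~\ref{sec:ex} gives three families of examples and completes Table~\ref{tab}.

\section{Degree assortativity and double edge swaps}\label{sec:swap}

A double edge swap replaces the edges $ab,cd$ by $ad,cb$. The difference between the numbers of edge pairs available to this swap and to its reverse is
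\[
X_{abcd}=A_{ab}A_{cd}-A_{ad}A_{cb}.
\]
We first find the sign of its expectation, and then sum over quadruples of vertices.

\subsection{Trades and swaps}

For later use we allow some edges to be prescribed. Given a set $F$ of non-loop edges and a set $\Lambda\subseteq V$, let $\Omega(F,\Lambda)$ be the set of loopy graphs with degrees $k$ that contain $F$ and have self-loops exactly at $\Lambda$. The simple graphs form $\Omega(\emptyset,\emptyset)$.

\begin{definition}[Trade]
Let $G\in\Omega(F,\Lambda)$ and $a\neq c$. A vertex outside $\{a,c\}$ is \underline{free} for $(a,c)$ if it is adjacent to exactly one of $a$ and $c$, by an edge not in $F$. Let $t_{ac}$ and $t_{ca}$ count the free vertices adjacent to $a$ and to $c$, respectively. A \underline{trade} reattaches any $t_{ac}$ of the free vertices to $a$ and the others to $c$. Its \underline{bias} is $\delta_{ac}=(t_{ac}-t_{ca})/(t_{ac}+t_{ca})$, or zero if no vertex is free.
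\end{definition}

Common neighbors and the edge $ac$ contribute equally to the degrees of $a$ and $c$. Hence $t_{ac}-t_{ca}=k_a-k_c$ when $F=\Lambda=\emptyset$, and in general
\begin{equation}\label{eq:bias}
\big|(t_{ac}-t_{ca})-(k_a-k_c)\big|\le|F|+2.
\end{equation}

\begin{lemma}\label{lem:id}
Let $G$ be uniform on a nonempty set $\Omega(F,\Lambda)$. Let $a,b,c,d$ be distinct, with none of the pairs $ab,cd,ad,cb$ in $F$. If $\mathcal T$ is the event that exactly three of these pairs are edges, then
\[
\E\,X_{abcd}=-\E\big[\delta_{ac}\,\delta_{bd}\,\one_{\mathcal T}\big].
\]
\end{lemma}

\begin{proof}
Outside $\mathcal T$, the variable $X_{abcd}$ is nonzero only if the edges among the four pairs are exactly $\{ab,cd\}$ or exactly $\{ad,cb\}$. The swap is a bijection between these two cases, so they cancel.

On $\mathcal T$, let $xy$ be the missing pair, with $x\in\{a,c\}$ and $y\in\{b,d\}$. Then $y$ is the only one of $b,d$ that is free for $(a,c)$. Let $P$ be the set of vertices free for $(a,c)$, with $y$ renamed as a placeholder $*$, and let $P_a\subseteq P$ consist of those adjacent to $a$. Thus $*\in P_a$ exactly when $x=c$. Define $P'_b\subseteq P'$ in the same way for $(b,d)$, so that $*\in P'_b$ exactly when $y=d$.

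Condition on $P$, $P'$, $|P_a|$ and $|P'_b|$. Condition also on all edges except the four pairs, the edges from $P\setminus\{*\}$ to $\{a,c\}$, and the edges from $P'\setminus\{*\}$ to $\{b,d\}$. The degree of $a$ is now $|P_a|$ plus a fixed number, and the corresponding statements hold for $b,c,d$. So every choice of $P_a$ and $P'_b$ with the given sizes describes exactly one graph in $\mathcal T$, and the two subsets are independent and uniform.

We have $X_{abcd}=-1$ if $*$ lies in both subsets or in neither, and $X_{abcd}=1$ otherwise. The conditional mean is therefore $-(2|P_a|/|P|-1)(2|P'_b|/|P'|-1)=-\delta_{ac}\delta_{bd}$.
\end{proof}

\begin{lemma}\label{lem:sign}
Consider simple graphs or stub-labeled multigraphs, and let $k_a\ge k_c$.
\begin{itemize}
\item[(i)] If $a,b,c,d$ are distinct and $k_b\ge k_d$, then $\E\,X_{abcd}\le0$.
\item[(ii)] If $a,c,d$ are distinct, then $\E[A_{ac}(A_{cd}-A_{ad})]\le0$.
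\end{itemize}
\end{lemma}

\begin{proof}
For simple graphs, (i) follows from Lemma~\ref{lem:id} because both biases are nonnegative. For (ii), average over the trades of $(a,c)$. These preserve $A_{ac}$. The average of $A_{cd}-A_{ad}$ is $-\delta_{ac}\le 0$ if $d$ is free, and zero otherwise.

For stub-labeled multigraphs, a swap on four distinct vertices never leaves the space. It is a bijection between graphs with marked edges $ab,cd$ and graphs with marked edges $ad,cb$, so $\E\,X_{abcd}=0$. For (ii), condition on the stub pairs that join $a$ to $c$. The other stubs of $a$ and $c$ are then exchangeable, and $a$ has at least as many of them as $c$.
\end{proof}

\subsection{Edges between high and low degrees}

Call $S\subseteq V$ a \emph{top set} if $k_u\ge k_v$ whenever $u\in S$ and $v\notin S$. A \emph{bottom set} is the complement of a top set.

\begin{theorem}\label{thm:cut}
Consider simple graphs or stub-labeled multigraphs with any realizable degree sequence. If $S$ is a top set and $U$ is a bottom set disjoint from $S$, then
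\begin{equation}\label{eq:cut}
\E\,e(S,U)\ge\frac{\vol(S)\vol(U)}{2M-1}.
\end{equation}
Moreover, $\E\,r_f\le-1/(2M-1)$ for every trait such that $k_u>k_v$ implies $f_u\ge f_v$. In particular, $\E\,r\le-1/(2M-1)$ whenever $k$ is not regular.
\end{theorem}

\begin{proof}
Write $y=e(S,U)$. Summing over all $a\in S$, $c\notin S$, $b\notin U$ and $d\in U$ gives
\begin{align*}
\sum X_{abcd}&=(\vol(S)-y)(\vol(U)-y)-y\,(L-\vol(S)-\vol(U)+y)\\
&=\vol(S)\vol(U)-Ly.
\end{align*}
Terms with four distinct vertices have nonpositive mean by Lemma~\ref{lem:sign}(i). The only possible coincidences are $b=c$, $a=b$ and $c=d$.

If $b=c$, then $c\notin S\cup U$. We pair this term with $X_{aacd}$. Since there are no self-loops, $X_{accd}+X_{aacd}=A_{ac}(A_{cd}-A_{ad})$, which has nonpositive mean by Lemma~\ref{lem:sign}(ii). Every remaining term has $a=b$ or $c=d$, and so equals $-A_{ad}A_{cb}\le0$. Those with both coincidences sum to $-\sum_{a\in S,\,d\in U}A_{ad}^2\le-y$. Hence $\vol(S)\vol(U)-L\,\E y\le-\E y$, which is Eq.~\eqref{eq:cut}.

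Now number the vertices so that both $k$ and $f$ are nonincreasing, and let $g_i=f_i-f_{i+1}\ge0$. Then
\[
\sum_{u<v}A_{uv}(f_u-f_v)^2=\sum_{i,j=1}^{n-1}g_ig_j\;e\big(\{1,\dots,\min(i,j)\},\{\max(i,j)+1,\dots,n\}\big).
\]
By Eq.~\eqref{eq:cut}, the mean is at least $\sum_{u<v}k_uk_v(f_u-f_v)^2/(L-1)=LW/(L-1)$. Eq.~\eqref{eq:r} finishes the proof.
\end{proof}

Equality holds in Eq.~\eqref{eq:cut} when all degrees are one. Taking $U=V\setminus S$ shows that the expected number of edges inside a ``rich club'' $S$ never exceeds its value under stub matching.

\section{Upper tails in spaces without multiedges}\label{sec:tail}

Theorem~\ref{thm:cut} does not extend exactly to loopy graphs. For example, the vertex-labeled model on $\{2,1,1\}$ has $\E\,r=0$. In this section we prove an asymptotic statement that covers these spaces and also bounds the tail relevant to hypothesis tests. We will show that prescribing a bounded number of typical edges cannot make the conditional mean of $r$ noticeably positive, and then take moments.

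Throughout the section, the model is one of the four without multiedges, $k$ is not regular, and $f=k-\mu$. Let $\Lambda$ be the set of vertices with self-loops, and let $I$ count the vertices of degree two in $\Lambda$. We collect the error terms in the random variable
\[
H=\frac1W\Big(\sum_{u\in\Lambda}f_u^2+\max_{uv\in E(G)}|f_uf_v|\Big)+\frac IL.
\]
The first lemma is a switching argument in the style of McKay \cite{McKay}.

\begin{lemma}\label{lem:H}
As $n\to\infty$, $\E H\to0$ uniformly in $k$.
\end{lemma}

\begin{proof}
Fix integers $K\ge2$ and $R>2K$. Call an edge or self-loop \emph{low} if its ends have degree at most $K$. By the definition of $W$, the other edges contribute at most $K^{-1}+K^{-1/2}$ to $H$. Let $\mathcal C$ be the event that some set of at most $R$ vertices meets every edge, including every self-loop.

If $\mathcal C$ occurs, then $\Delta\ge M/R$, and so $\mu\ge\Delta^2/L\ge n/(4R^2)$. At least $n-R$ vertices have degree at most $R$. For large $n$ it follows that $W\ge(n-R)(\mu-R)^2$, while $|f_u|\le\mu$ at the ends of low edges. There are at most $R$ self-loops. Thus on $\mathcal C$ the low edges contribute at most $(R+1)\mu^2/W+R/L=o(1)$.

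Next fix $u,v$ of degree at most $K$, possibly equal. Consider a graph outside $\mathcal C$ that contains $uv$. The set $B$ consisting of $u$, $v$ and their neighbors has at most $2K$ elements, so more than $R-2K$ edges avoid $B$. Call a pair of distinct vertices $x,y\notin B$ \emph{usable} if $xy$ is an edge or both vertices have self-loops. If $m_1$ non-loop edges and $m_2$ self-loops avoid $B$, there are at least $\max(m_1,m_2-1)\ge(R-2K)/2$ usable pairs.

For a usable pair, replace $uv,xy$ by $ux,vy$ if $xy$ is an edge. Otherwise replace $uv,xx,yy$ by $ux,xy,vy$. The new graph lies in the space and is at least as probable as the old one, since no self-loop was created. The old graph is determined by the new graph together with $(x,y)$, and there are at most $K^2$ possibilities for this pair. Therefore
\[
\Pr\big(uv\in E(G),\ \mathcal C^c\big)\le\eta:=\frac{2K^2}{R-2K}.
\]
Outside $\mathcal C$, low self-loops thus contribute at most $\eta$ in expectation to each of $\sum_\Lambda f_u^2/W$ and $I/L$. By Cauchy--Schwarz, low edges contribute at most $(\eta\sum_{u,v}f_u^2f_v^2)^{1/2}/W\le\sqrt\eta$ to the remaining term. Hence
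\[
\E H\le K^{-1}+K^{-1/2}+2\eta+\sqrt\eta+o(1).
\]
Let $R\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{lemma}\label{lem:cond}
For every integer $p\ge0$ there is a constant $C_p$ with the following property. If $|F|\le p$ and $G$ is uniform on a nonempty set $\Omega(F,\Lambda)$, then $\E\,r\le C_p\,(\E H+L^{-1/4})$.
\end{lemma}

\begin{proof}
If $I>L/4$, then $r\le1\le4H$. So assume $I\le L/4$. Let $L'=L-2|\Lambda|$ be the number of stubs outside self-loops. Every vertex of $\Lambda$ not counted by $I$ has such a stub. Hence $L\le3L'+2I$, and $L'\ge L/6$.

We will use the implication
\begin{equation}\label{eq:hub}
\Delta>8\sqrt L\quad\Longrightarrow\quad W\ge\Delta^3/32.
\end{equation}
To see this, note that a vertex of degree $\Delta$ has at least $\Delta-2\ge3\Delta/4$ other neighbors, while at most $2L/\Delta<\Delta/32$ vertices have degree above $\Delta/2$. So at least $\Delta/2$ vertices have degree at most $\Delta/2$. These contribute at least $\Delta^3/32$ to $W$ if $\mu\ge3\Delta/4$. Otherwise the vertex of degree $\Delta$ contributes at least $\Delta^3/16$.

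Define
\[
Y=\sum_{a,b,c,d\ \mathrm{distinct}}(f_a-f_c)(f_b-f_d)A_{ab}A_{cd}.
\]

\emph{Lower bound on $Y$.} Let $A'$ be $A$ with its diagonal set to zero. The analogous sum for $A'$ over all quadruples equals
\[
2L'\Big(rW-2\sum_{u\in\Lambda}f_u^2\Big)-8\Big(\sum_{u\in\Lambda}f_u\Big)^2\ \ge\ 2L'rW-4LWH.
\]
A nonzero term with a repeated vertex has $a=d$ or $b=c$. By inclusion--exclusion, these terms sum to
\[
-2\sum_a\Big(\sum_bA'_{ab}(f_a-f_b)\Big)^2+\sum_{a,b}A'_{ab}(f_a-f_b)^2\le4W.
\]
Thus $Y\ge2L'rW-4LWH-4W$. It remains to show that $\E Y\le O_p(LW)\,(\E H+L^{-1/4})$. We split the quadruples into three classes. Each class is invariant under exchanging $b$ and $d$, so within a class we may replace $A_{ab}A_{cd}$ by $X_{abcd}/2$.

\emph{Class 1: one of $ab,cd,ad,cb$ lies in $F$.} For a fixed $ab\in F$, Cauchy--Schwarz gives
\[
\sum_{c,d}A_{cd}|f_a-f_c||f_b-f_d|\le L|f_af_b|+(|f_a|+|f_b|)\sqrt{LW}+W\le LWH+3W\sqrt L.
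\]
For a fixed $ad\in F$, the sum runs over neighbors $b$ of $a$ and neighbors $c$ of $d$. Suppose first that $\Delta\le8\sqrt L$. Expand the product, and use $|f_u|\le\sqrt{W/k_u}$ and $\sum_vA'_{uv}|f_v|\le\sqrt{k_uW}$. The absolute values then sum to at most $4\Delta W\le32W\sqrt L$. If instead $\Delta>8\sqrt L$, bound each term above by $k_ak_b+k_ck_d$. The positive terms then sum to at most $2L\Delta^2\le8W\sqrt L$, by Eq.~\eqref{eq:hub}. The cases $cd\in F$ and $cb\in F$ are symmetric. So this class contributes at most $O_p(LWH+W\sqrt L)$.

\emph{Class 2: the other quadruples with $|k_a-k_c|\ge p+2$ and $|k_b-k_d|\ge p+2$.} Eq.~\eqref{eq:bias} gives $(f_a-f_c)\delta_{ac}\ge0$ and $(f_b-f_d)\delta_{bd}\ge0$. By Lemma~\ref{lem:id}, this class has nonpositive mean.

\emph{Class 3: all remaining quadruples.} We bound absolute values, so by symmetry we may assume $1\le|k_a-k_c|\le p+1$. If $\Delta>8\sqrt L$, then $W\ge16L^{3/2}$, and the contribution is at most
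\[
(p+1)\sum A_{ab}A_{cd}(|f_b|+|f_d|)\le2(p+1)L\sqrt{LW}=O_p(WL^{3/4}).
\]

Suppose now that $\Delta\le8\sqrt L$. On the event $\mathcal T$ of Lemma~\ref{lem:id}, one of $b,d$ is a common neighbor of $a$ and $c$, and the other is free for $(a,c)$. Also $|\delta_{bd}|\le1$, and $|\delta_{ac}|\le(2p+3)/(t_{ac}+t_{ca})$ by Eq.~\eqref{eq:bias}. The expected contribution is therefore $O_p(\E\Theta)$, where
\[
\Theta=\sum_{a,c:\ k_a\ne k_c}\ \frac1{t_{ac}+t_{ca}}\sum_{b\ \mathrm{common}}\ \sum_{d\ \mathrm{free}}|k_b-k_d|
\]
and pairs with no free vertex are omitted.

Let $m$ be an integer nearest to $\mu$, and put $g_u=k_u-m$. Since $|\mu-m|\le|f_u|$ for every $u$, we have $\sum k_u|g_u|\le\sum k_ug_u^2\le2W$. Also $|g_a|+|g_c|\ge1$ whenever $k_a\ne k_c$. For any $\lambda>0$ we may bound $|k_b-k_d|$ by $|g_b|+\lambda+g_d^2/\lambda$. The first two terms contribute to $\Theta$ at most
\[
2\Delta\sum_{a,b}A_{ab}|g_a|\,(|g_b|+\lambda)\le4\Delta W(1+\lambda).
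\]
There are at most $\min(k_a,k_c)$ common neighbors, so the third term contributes at most
\[
\frac1\lambda\sum_{a,c,d}g_d^2\,(k_cA_{ad}+k_aA_{cd})\le\frac{4LW}\lambda.
\]
Choosing $\lambda=\sqrt{L/\Delta}$ gives $\Theta\le12W\sqrt{\Delta L}=O(WL^{3/4})$, as required.
\end{proof}

\begin{theorem}\label{thm:tail}
For every $\varepsilon>0$ there is an $n_0$ with the following property. For simple or loopy graphs under either labeling, and every realizable non-regular sequence of $n\ge n_0$ positive degrees, $\Pr(r>\varepsilon)<\varepsilon$.
\end{theorem}

\begin{proof}
Let
\[
\xi=\frac1W\sum_{u<v}A_{uv}(f_u+f_v)^2=1+r-\frac4W\sum_{u\in\Lambda}f_u^2.
\]
Then $0\le\xi\le2$ and $1+r-4H\le\xi\le1+r$. The power $\xi^p$ is a nonnegative linear combination of indicators of events $F\subseteq E(G)$, where $F$ consists of at most $p$ non-loop edges. Given such an event and the set $\Lambda$, the graph is uniform on $\Omega(F,\Lambda)$. Since $L\ge n$, Lemmas~\ref{lem:H} and~\ref{lem:cond} give
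\[
\E\,\xi^{p+1}-\E\,\xi^p\le\E[\xi^pr]\le C_p\,\E\big[\xi^p(H+L^{-1/4})\big]=o(1).
\]
By induction, $\E\,\xi^p\le1+o(1)$ for each fixed $p$, uniformly in $k$. Hence
\[
\Pr(r>\varepsilon)\le\Pr(\xi>1+\varepsilon/2)+\Pr(H>\varepsilon/8)\le(1+\varepsilon/2)^{-p}+o(1),
\]
and we choose $p$ large.
\end{proof}

\section{Trait assortativity in spaces with multiedges}\label{sec:multi}

We now drop any relation between the trait and the degrees, so the question becomes one about the eigenvalues of $\E A$. Below, $\one_u$ is the unit vector at $u$, and $x^\alpha=\prod_ux_u^{\alpha_u}$.

\subsection{Stub-labeled multigraphs}

We need three facts about the Lorentzian polynomials of Br\"and\'en and Huh \cite{BrHuh}. Monomials are Lorentzian. The Hessian of a quadratic Lorentzian polynomial has at most one positive eigenvalue. Finally, if $s$ is a Schur polynomial, then the differential operator $s(\partial)$ maps Lorentzian polynomials to Lorentzian polynomials. The last fact is \cite[Theorems 4.4 and 4.5]{RSW}, building on \cite{HMMS}.

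\begin{theorem}\label{thm:stub}
For stub-labeled multigraphs with any realizable degree sequence, every trait satisfies $\E\,r_f\le0$.
\end{theorem}

\begin{proof}
Let $s(x)=\sum_{u<v}x_ux_v$, the Schur polynomial of shape $(1,1)$, and let $c(\alpha)$ be the coefficient of $x^\alpha$ in $\exp(s(x))$. The weights $1/\prod w_{uv}!$ sum to $c(k)$, and $\E A_{uv}=c(k-\one_u-\one_v)/c(k)$ for $u\ne v$. The quadratic polynomial
\[
\frac{s(\partial)^{M-1}}{(M-1)!}\ \frac{x^k}{\prod_uk_u!}=\frac12\sum_{u,v}c(k-\one_u-\one_v)\,x_ux_v
\]
is Lorentzian. Removing the nonnegative diagonal from its Hessian leaves $c(k)\,\E A$, so $\E A$ has at most one positive eigenvalue. The all-ones vector satisfies $\one^T(\E A)\one=L>0$ and $\one^T(\E A)f=0$. Hence $f^T(\E A)f\le0$.
\end{proof}

\subsection{Vertex-labeled loopy multigraphs}

For this space we write $\E A$ as a positive semidefinite matrix plus a diagonal matrix, and then bound the diagonal from below. The decomposition uses the classical Gaussian (Hubbard--Stratonovich) linearization. The point requiring care is that all the resulting weights must be nonnegative.

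Let $\tau_w(t)=\sum_{i=0}^w(-t)^i/i!$ be the coefficient of $x^w$ in $e^{-tx}/(1-x)$. Then $\tau_0=1$, and for $w\ge1$ and $0\le t\le1$,
\begin{equation}\label{eq:tau}
1-t\le\tau_w(t)\le q(t):=1-t+t^2/2.
\end{equation}
Define polynomials $z_m(Z)$, with $z_m=0$ for $m<0$, by
\begin{equation}\label{eq:z}
\sum_{m\ge0}z_m(Z)\,x^m=\frac{e^{Zx-x^2/2}}{1-x^2},\qquad\text{so that}\qquad z_m(Z)=\sum_{0\le i\le m/2}\tau_i(\tfrac12)\frac{Z^{m-2i}}{(m-2i)!}.
\end{equation}
Each $\tau_i(\frac12)$ lies in $[\frac12,1]$. In particular, $z_m(Z)>0$ for $m\ge0$ and $Z>0$.

\begin{lemma}\label{lem:latent}
Consider vertex-labeled loopy multigraphs with degrees $k$. There is a random triple $(\ell,J,Z)$, consisting of an integer vector $0\le\ell\le k$, an integer $J\ge0$ and a real number $Z>0$, with the following properties. Write $\langle\cdot\rangle$ for its expectation, and put $y_{u,j}=z_{\ell_u-j}(Z)/z_{\ell_u}(Z)$.
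\begin{itemize}
\item[(i)] $\E A_{uv}=\sum_{j\ge1}\langle y_{u,j}\,y_{v,j}\rangle$ for $u\ne v$, and $\E A_{uu}=2\sum_{j\ge1}\langle y_{u,2j}\rangle$.
\item[(ii)] Given $(\ell,J)$, the density of $Z$ is proportional to $Z^{2J}e^{-Z^2/2}$. If some $\ell_u$ is odd, then $J\ge1$.
\item[(iii)] $\big\langle\frac1{J+1}\big\rangle\le\frac2n+\frac{16}{n^2}$ and $\big\langle\frac1{(J+1)(J+2)}\big\rangle\le\frac{16}{n^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The number $\mathcal N(k)$ of graphs in the space is the coefficient of $x^k$ in $\Phi(x)=\prod_{u\le v}(1-x_ux_v)^{-1}$. Let $\gamma(\alpha)$ be the coefficient of $x^\alpha$ in $\Psi(x)=\prod_{u<v}e^{-x_ux_v}/(1-x_ux_v)$. It is nonnegative by Eq.~\eqref{eq:tau}, and it vanishes unless $\sum_u\alpha_u$ is even. For a standard normal variable $\zeta$ and $0\le t\le1$, the Gaussian moment generating function gives the identity of formal power series
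\begin{equation}\label{eq:HS}
\Phi(x)\exp\Big(-\frac t2\Big(\sum_ux_u\Big)^2\Big)=\Psi(x)\ \E_\zeta\prod_u\sum_{m\ge0}z_m\big(\sqrt{1-t}\,\zeta\big)\,x_u^m.
\end{equation}
Setting $t=0$ shows that, for every integer vector $\beta\ge0$,
\[
\mathcal N(k-\beta)=\sum_{0\le\ell\le k}\gamma(k-\ell)\ \E_\zeta\prod_uz_{\ell_u-\beta_u}(\zeta).
\]
If $\sum_u\beta_u$ is even, each contributing product is an even polynomial, so we may replace $\zeta$ by $|\zeta|$.

Give $(\ell,Z)$ density proportional to $\gamma(k-\ell)\,e^{-Z^2/2}\prod_uz_{\ell_u}(Z)$ on $Z>0$. Deleting $j$ copies of the edge $uv$ shows that $\Pr(w_{uv}\ge j)=\mathcal N(k-j\one_u-j\one_v)/\mathcal N(k)$, also when $u=v$. Summing over $j$ gives (i).

The product $\prod_uz_{\ell_u}(Z)$ is a nonnegative combination of even powers of $Z$, with no constant term if some $\ell_u$ is odd. This expresses the density as a mixture. Let $2J$ be the exponent of the selected component. Then (ii) holds.

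For (iii), take the coefficient of $x^k$ in Eq.~\eqref{eq:HS} and divide by $\mathcal N(k)$. This gives
\[
\big\langle(1-t)^J\big\rangle=\E\Big[\prod_{u<v}\tau_{w_{uv}}(t)\prod_u\tau_{w_{uu}}(t/2)\Big].
\]
By Eq.~\eqref{eq:tau}, each adjacent pair contributes a factor of at most $q(t)\le1$. Each vertex with a self-loop contributes at most $q(t/2)\le\sqrt{q(t)}$. Every vertex lies in an adjacent pair or has a self-loop, so $\langle(1-t)^J\rangle\le q(t)^{n/2}\le e^{-nt/4}$. Therefore
\[
\Big\langle\frac1{(J+1)(J+2)}\Big\rangle=\int_0^1t\,\big\langle(1-t)^J\big\rangle\,dt\le\int_0^1t\,q(t)^{n/2}\,dt\le\frac{16}{n^2}.
\]
Since $q'(t)=-(1-t)$, we also have $\int_0^1(1-t)\,q(t)^{n/2}\,dt\le2/n$. Adding the last two integrals bounds $\langle1/(J+1)\rangle=\int_0^1\langle(1-t)^J\rangle\,dt$.
\end{proof}

The diagonal remainder is governed by the polynomials
\[
\Gamma_m=2z_m\sum_{j\ge1}z_{m-2j}-\sum_{i<m}z_i^2.
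\]

\begin{lemma}\label{lem:local}
There is an absolute constant $C$ such that, for every $m\ge0$,
\[
\frac{\Gamma_m(Z)}{z_m(Z)^2}\ \ge\ -m\cdot
\begin{cases}
Z^{-2}+CZ^{-4}&\text{if }Z\ge1,\\
C&\text{if }0<Z<1\text{ and }m\text{ is even},\\
CZ^{-2}&\text{if }0<Z<1\text{ and }m\text{ is odd}.
\end{cases}
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:z}, $z_i-z_{i-2}=\mathrm{He}_i(Z)/i!$, where $\mathrm{He}_i$ is the Hermite polynomial. If $Z\ge2\sqrt i$, the recurrence $\mathrm{He}_{j+1}=Z\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$ gives $\mathrm{He}_{j+1}/\mathrm{He}_j\ge Z/2$ for all $j<i$ by induction. Thus $\mathrm{He}_i(Z)>0$. If $0\le Z\le2\sqrt i$, Cauchy's estimate on the circle $|x|=2$ gives $|\mathrm{He}_i(Z)|/i!\le e^{4\sqrt i+2}\,2^{-i}$. These bounds have a finite sum $C_0$. Hence $z_{i+2j}(Z)-z_i(Z)\ge-C_0$ for all $i,j\ge0$ and $Z\ge0$.

Let $i^*$ be whichever of $m-1$ and $m$ has the same parity as $i$. Since $z_i'=z_{i-1}$,
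\[
\Gamma_m'=2\sum_{i=1}^{m-1}z_{i-1}\,(z_{i^*}-z_i)\ge-2C_0\sum_{i=1}^{m-1}z_i'.
\]
We have $0\le z_i(0)\le1$, so $\Gamma_m(0)\ge-m$. Integrating gives
\begin{equation}\label{eq:Gamma}
\Gamma_m(Z)\ge-m-2C_0\sum_{i<m}z_i(Z).
\end{equation}
For $Z<1$, each $z_i$ is at most $3$, while $z_m\ge1/2$ for even $m$ and $z_m\ge Z/2$ for odd $m$. This proves the last two cases.

For $Z\ge1$, put $a_j=Z^j/j!$. Then $a_0\le a_1$, and $a_j\le a_{j-1}+a_{j+1}$ for $j\ge1$ because $j/Z+Z/(j+1)\ge1$. Hence, for $i\le m$,
\[
z_i\le\sum_{j\le m}a_j\le3\sum_{j\le m,\ j\equiv m\ (\mathrm{mod}\ 2)}a_j\le6z_m.
\]
As $z_m\ge1/2$, Eq.~\eqref{eq:Gamma} gives $\Gamma_m/z_m^2\ge-(2+12C_0)\,m/z_m$. This suffices for $m\ge4$, where $z_m\ge Z^4/240$. For smaller $m$, direct calculation gives $\Gamma_0=\Gamma_2=0$ and $\Gamma_1/z_1^2=-Z^{-2}$. Finally, $\Gamma_3=Z^4/12-Z^2/2-5/4\ge-2$ and $z_3\ge Z^3/6$.
\end{proof}

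Together, the two lemmas give the lower bound.

\begin{theorem}\label{thm:vertex}
There is an absolute constant $C'$ such that, for vertex-labeled loopy multigraphs with any sequence of $n$ positive degrees of even sum, every trait satisfies
\[
\E\,r_f\ge-\frac1n-\frac{C'}{n^2}.
\]
If all degrees equal one, then every trait has $\E\,r_f=-1/(n-1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:latent}(i),
\[
f^T(\E A)f=\Big\langle\sum_{j\ge1}\Big(\sum_uf_u\,y_{u,j}\Big)^2+\sum_uf_u^2\,\frac{\Gamma_{\ell_u}(Z)}{z_{\ell_u}(Z)^2}\Big\rangle.
\]
Let $\psi=Z^{-2}+CZ^{-4}$ when $Z\ge1$. When $Z<1$, let $\psi=C$ if $J=0$ and $\psi=CZ^{-2}$ if $J\ge1$. Since $\ell_u\le k_u$, Lemmas~\ref{lem:latent}(ii) and~\ref{lem:local} give $\E\,r_f\ge-\langle\psi\rangle$.

For $J=0$ and $J=1$, the conditional mean of $\psi$ is a finite absolute constant. For $J\ge2$ we use $\psi\le Z^{-2}+CZ^{-4}$, whose conditional mean is $\frac1{2J-1}+\frac{C}{(2J-1)(2J-3)}$. In every case,
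\[
\langle\psi\mid J\rangle\le\frac1{2(J+1)}+\frac{O(1)}{(J+1)(J+2)}.
\]
Lemma~\ref{lem:latent}(iii) now gives the bound. If all degrees equal one, the model is stub matching with $2M=n$, and Eq.~\eqref{eq:base} applies.
\end{proof}

\subsection{Consequences for modularity}

The modularity of a fixed partition is $Q=\frac1L\sum_S\big(e(S,S)-\vol(S)^2/L\big)$, summed over its groups $S$. This is a combination of the assortativities of the group indicators, with nonnegative weights $\frac{\vol(S)}L\big(1-\frac{\vol(S)}L\big)$ that sum to less than one. Replacing the usual null term $k_uk_v/L$ by $\E A_{uv}$, in the spirit of \cite[Section 5.3]{FLNU}, changes $Q$ to $Q-\E Q$. For stub-labeled multigraphs, Theorem~\ref{thm:stub} shows that this correction never lowers the score of a partition. For vertex-labeled loopy multigraphs, Theorem~\ref{thm:vertex} shows that it never raises a score by more than $1/n+C'/n^2$.

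\section{Examples}\label{sec:ex}

We now show that every limit permitted by these bounds occurs. Each example uses a trait with two values, one on a set $S$ and the other on its complement $U$. For such a trait, Eq.~\eqref{eq:r} becomes
\begin{equation}\label{eq:two}
r_f=1-\frac{y}{\vol(S)}-\frac{y}{\vol(U)},\qquad y=e(S,U).
\end{equation}

\subsection{Degree assortativity with one hub}\label{sec:one}

Take one hub of degree $D$ and $N$ leaves, where $\sqrt N\le D\le N$, $D\equiv N\pmod2$ and $N\to\infty$. Without self-loops we have $y=D$, and so $r=-D/N$. In a loopy graph, $y$ is $D$ or $D-2$, and so $r=-D/N+o(1)$. By varying $D$ we obtain every limit in $[-1,0]$ for simple graphs, loopy graphs and multigraphs, under either labeling.

The number of vertex-labeled loopy multigraphs with a given $y\le D$, $y\equiv N\pmod2$, is $\binom Ny(N-y-1)!!$. Increasing $y$ by two multiplies this number by
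\[
\frac{N-y}{(y+1)(y+2)}.
\]
For fixed $0<\varepsilon<1$ and large $N$, this ratio exceeds $1+\varepsilon$ when $y\le(1-\varepsilon)\sqrt N$, and is below $1/(1+\varepsilon)$ when $y\ge(1+\varepsilon)\sqrt N$. The counts thus decay geometrically outside this window, and $y/\sqrt N\to1$ in probability. Since $r$ is bounded, Eq.~\eqref{eq:two} gives $\E\,r=1-\sqrt N/D+o(1)$. This produces every limit in $[0,1]$.

\subsection{Degree assortativity with two hubs}\label{sec:twohubs}

Take two hubs of degree $D$ and an even number $N$ of leaves, where $\sqrt N\le D\le N/2$. In a multigraph without self-loops, the two hubs are adjacent to the same number $j$ of leaves. There are $\frac{N!}{j!\,j!\,(N-2j)!}(N-2j-1)!!$ vertex-labeled graphs with a given $j\le D$, and consecutive counts have ratio $(N-2j)/(j+1)^2$. As before, $j/\sqrt N\to1$ in probability and $\E\,r=1-\sqrt N/D+o(1)$. So vertex-labeled multigraphs also attain every limit in $[0,1]$.

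The case $D=N/2$ gives the largest possible disagreement between spaces. Here $r=1-2y/N$. Without multiedges, at most three edges lie among the hubs, so $y\ge N-6$ and $r\le-1+12/N$.

Now consider either vertex-labeled space with multiedges. At least $(N-1)!!$ graphs have $y=0$. At most $\binom Ny(N-y-1)!!\,2^yN$ graphs have a given even value $y$, because the edges at the leaves and the multiplicity between the hubs determine the graph. That value therefore has probability at most $N(2\sqrt N)^y/y!$, and these bounds sum to $o(1)$ over $y\ge6\sqrt N$. For the degree sequence $\{N/2,N/2,1,\dots,1\}$ we conclude that
\[
\E\,r\longrightarrow
\begin{cases}
-1&\text{for simple and loopy graphs, under either labeling},\\
\phantom{-}0&\text{for stub-labeled loopy multigraphs},\\
+1&\text{for vertex-labeled multigraphs, with or without self-loops}.
\end{cases}
\]

\subsection{Trait assortativity with a hub and a clique}\label{sec:clique}

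Take one hub of degree $N+m$, a set $U$ of $m$ vertices of degree $m$, and $N\ge1$ leaves. There is exactly one simple realization: the hub must be adjacent to every other vertex, and $U$ must then be a clique. The indicator of $U$ has assortativity
\[
r_f=1-\frac m{2N+m}-\frac1m.
\]
As $m\to\infty$, a suitable choice of $N$ gives any limit in $[0,1]$. For loopy graphs, add two to the degree of the hub and of each vertex in $U$. The only realization is the same graph with self-loops at those vertices, and the limits are unchanged. Thus Theorems~\ref{thm:cut} and~\ref{thm:tail} do not extend to arbitrary traits in the spaces without multiedges.

\medskip
The bounds and the examples now match.

\begin{theorem}\label{thm:range}
For each of the eight configuration models, consider families of realizable sequences of $n\to\infty$ positive degrees. The set of limits of $\E\,r$ over non-regular sequences, and the set of limits of $\E\,r_f$ over sequences equipped with arbitrary traits, are exactly those in Table~\ref{tab}.
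\end{theorem}

\begin{proof}
All limits lie in $[-1,1]$. Eq.~\eqref{eq:base} settles stub-labeled loopy multigraphs. Theorem~\ref{thm:tail} excludes positive limits for degree in simple and loopy graphs. Theorem~\ref{thm:stub} excludes positive limits for all traits in stub-labeled multigraphs. Theorem~\ref{thm:vertex} excludes negative limits for all traits in vertex-labeled loopy multigraphs. Sections~\ref{sec:one} and~\ref{sec:twohubs} attain every remaining value for degree, which is itself a trait. Section~\ref{sec:clique} supplies the positive values for traits in simple and loopy graphs.
\end{proof}

\section{Conclusions}

The changes of sign reported in \cite{FLNU} reflect general properties of the graph spaces. For any non-regular degree sequence, a random simple graph is disassortative by degree on average. In a large simple network, any fixed positive degree assortativity is therefore on the far side of the null mean, and by Theorem~\ref{thm:tail} it is also statistically significant. Vertex-labeled loopy multigraphs lean the other way for every trait, up to an error of about $1/n$. Against that null model, even a degree assortativity close to one can be typical.

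Several quantitative questions remain. We have not obtained an explicit rate in Theorem~\ref{thm:tail}, and the constant in Theorem~\ref{thm:vertex} is large. We do not know whether the exact inequality $\E\,r_f\ge-1/(n-1)$ holds for vertex-labeled loopy multigraphs at every $n$. Finally, Table~\ref{tab} describes each model separately. It would be interesting to know which combinations of limits one family of degree sequences can produce across all eight.

\begin{thebibliography}{99}

\bibitem{Barv} A.~Barvinok. What does a random contingency table look like? \emph{Combin. Probab. Comput.}, 19:517--539, 2010.

\bibitem{BH} A.~Barvinok and J.~A. Hartigan. The number of graphs and a random graph with a given degree sequence. \emph{Random Structures Algorithms}, 42:301--348, 2013.

\bibitem{BPV} M.~Bogu\~n\'a, R.~Pastor-Satorras, and A.~Vespignani. Cut-offs and finite size effects in scale-free networks. \emph{Eur. Phys. J. B}, 38:205--209, 2004.

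\bibitem{BrHuh} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Ann. of Math.}, 192:821--891, 2020.

\bibitem{DLP} S.~Dittmer, H.~Lyu, and I.~Pak. Phase transition in random contingency tables with non-uniform margins. \emph{Trans. Amer. Math. Soc.}, 373:8313--8338, 2020.

\bibitem{FLNU} B.~K. Fosdick, D.~B. Larremore, J.~Nishimura, and J.~Ugander. Configuring random graph models with fixed degree sequences. \emph{SIAM Review}, 60:315--355, 2018. arXiv:1608.00607.

\bibitem{FQW} W.~Fu, Q.~Qin, and G.~Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.

\bibitem{GO} P.~Gao and Y.~Ohapkin. Subgraph probability of random graphs with specified degrees and applications to chromatic number and connectivity. arXiv:2007.02216, 2020.

\bibitem{GL} D.~Garlaschelli and M.~I. Loffredo. Generalized Bose--Fermi statistics and structural correlations in weighted networks. \emph{Phys. Rev. Lett.}, 102:038701, 2009.

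\bibitem{HMMS} J.~Huh, J.~P. Matherne, K.~M\'esz\'aros, and A.~St.~Dizier. Logarithmic concavity of Schur and related polynomials. \emph{Trans. Amer. Math. Soc.}, 375:4411--4427, 2022.

\bibitem{JTMM} S.~Johnson, J.~J. Torres, J.~Marro, and M.~A. Mu\~noz. Entropic origin of disassortativity in complex networks. \emph{Phys. Rev. Lett.}, 104:108702, 2010.

\bibitem{LH} N.~Litvak and R.~van der Hofstad. Uncovering disassortativity in large scale-free networks. \emph{Phys. Rev. E}, 87:022801, 2013.

\bibitem{MSZ} S.~Maslov, K.~Sneppen, and A.~Zaliznyak. Detection of topological patterns in complex networks: correlation profile of the Internet. \emph{Physica A}, 333:529--540, 2004.

\bibitem{McKay} B.~D. McKay. Subgraphs of random graphs with specified degrees. \emph{Congr. Numer.}, 33:213--223, 1981.

\bibitem{Newman} M.~E.~J. Newman. Mixing patterns in networks. \emph{Phys. Rev. E}, 67:026126, 2003.

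\bibitem{OAI} OpenAI. Polynomial mixing of the switch chain for every graphical degree sequence. Preprint, github.com/openai/math, 2026.

\bibitem{PN} J.~Park and M.~E.~J. Newman. Origin of degree correlations in the Internet and other networks. \emph{Phys. Rev. E}, 68:026112, 2003.

\bibitem{RSW} J.~Ross, H.~S\"uss, and T.~Wannerer. Dually Lorentzian polynomials. arXiv:2304.08399, 2023.

\bibitem{Steg} C.~Stegehuis. Degree correlations in scale-free null models. arXiv:1709.01085, 2017.

\bibitem{Strona} G.~Strona, D.~Nappo, F.~Boccacci, S.~Fattorini, and J.~San-Miguel-Ayanz. A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals. \emph{Nature Commun.}, 5:4114, 2014.

\bibitem{Verhelst} N.~D. Verhelst. An efficient MCMC algorithm to sample binary matrices with fixed marginals. \emph{Psychometrika}, 73:705--728, 2008.

\end{thebibliography}

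\end{document}
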